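\documentclass[runningheads]{llncs}
\usepackage{amsmath,amssymb}
\usepackage{algorithm}
\usepackage{algpseudocode}

\newcommand{\LTS}{\mathcal{L}}
\newcommand{\HES}{\mathcal{E}}
\newcommand{\Exp}{\mathcal{F}}
\newcommand{\obj}{\mathtt{o}}
\newcommand{\sem}[1]{[\![#1]\!]}
\newcommand{\up}{{\uparrow}}
\newcommand{\Ty}{\mathit{Ty}}
\newcommand{\sol}{\mathit{sol}}
\newcommand{\Flow}{\mathit{Flow}}
\newcommand{\Win}{\mathit{Win}}
\newcommand{\toHFL}{\mathit{toHFL}}
\newcommand{\SG}{\mathbf{SG}}
\newcommand{\TG}{\mathbf{TG}}

\title{A Short Correctness Proof for a Type-Based HFL Model Checking Algorithm}
\author{Claude}
\date{Autonomous unpublished manuscript}
\titlerunning{A Short Correctness Proof for Type-Based HFL Model Checking}
\institute{}

\begin{document}
\maketitle

\begin{abstract}
Hosoi, Kobayashi, and Tsukada gave an algorithm that decides whether a finite
transition system satisfies a formula of higher-order modal fixpoint logic (HFL).
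It collects intersection types by saturation, guided by any overapproximation of
the flow of arguments, and then solves a parity game restricted to the collected
types. We give a short, self-contained proof of their correctness theorem, for
formulas of any order and any alternation depth. The meaning of the formula and
the winning region of the restricted game are both nested fixpoints, and we show
that a single logical relation is preserved when the two are computed side by side.
This proves soundness and completeness together, with no unfolded formulas,
normalization argument, or progress measures. The type-based characterization of
HFL model checking, on which the original proof relies, follows as a special case.
\end{abstract}

\section{Introduction}
\label{sec:intro}

Viswanathan and Viswanathan~\cite{VV04} obtained higher-order modal fixpoint logic
(HFL) by allowing the fixpoints of the modal $\mu$-calculus to be taken at function
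types. Its model checking problem asks whether a finite transition system satisfies
a formula, and many questions about higher-order programs can be put in this
form~\cite{KTW18}. The problem is $k$-EXPTIME complete at order $k$~\cite{ALS07}.

Kobayashi, Lozes, and Bruse~\cite{KLB17} reduced the problem to a parity game on
intersection types, called the typability game. That game is usually too large to
build. Hosoi, Kobayashi, and Tsukada~\cite{HKT19} therefore proposed to generate a
set of types by saturation, using a flow analysis to discard argument types that no
actual argument has, and to play the game on this set only. Their main theorem says
that the resulting algorithm always gives the right answer.

The hard part of the theorem is that enough types are generated. The proof
in~\cite{HKT19} unfolds the input into a recursion-free system whose variables carry
tuples of counters, normalizes that system, and pulls types back along the reduction
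sequence. It then prunes the indexed types, shows by a pigeonhole argument on counter
sequences that the initial binding survives, and reads off a parity progress measure.
This takes fifteen lemmas in the full version, in addition to the theorem
of~\cite{KLB17}.

In this paper we prove the same theorem by a direct comparison of two fixpoint
computations. One takes place in the semantic domains and yields the meaning of the
formula. The other takes place in the subsets of the generated types and yields the
winning region of the game. The two need not agree on all arguments, but they agree,
at every step, on the calls that occur when the formula is rewritten. We express this
invariant as a logical relation between terms, semantic values, and sets of types.

The proof consists of two lemmas about this relation and one induction on the number
of equations. It also uses three standard facts, which concern neither flow nor
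saturation and whose proofs we include. We use no result of~\cite{HKT19}
or~\cite{KLB17}; the characterization of~\cite{KLB17} comes out as a corollary.
Like the original theorem, ours concerns the algorithm as specified
in~\cite[Algorithm~1]{HKT19}, without the further optimizations of its implementation.

Section~\ref{sec:prelim} fixes notation and states the standard facts.
Section~\ref{sec:algo} recalls the algorithm, and Section~\ref{sec:correct} proves
it correct. Section~\ref{sec:related} compares the proof with earlier work, and
Section~\ref{sec:concl} concludes. The standard facts are proved in the Appendix.

\section{Preliminaries}
\label{sec:prelim}

This section recalls the logic and the type system, following~\cite{HKT19,KLB17}.

\subsection{HFL Model Checking}

Fix a finite labeled transition system (LTS)
$\LTS=(Q,\mathcal{A},\longrightarrow,q_0)$. \emph{Kinds} (simple types) and
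\emph{formulas} are given by
\[
\eta ::= \obj \mid \eta\to\eta, \qquad
\varphi ::= X \mid c(\varphi_1,\dots,\varphi_k) \mid \varphi\,\varphi \mid
\lambda X^\eta.\varphi \mid \mu X^\eta.\varphi \mid \nu X^\eta.\varphi .
\]
The \emph{connective} $c$ is one of $\mathtt{true}$, $\mathtt{false}$, $\lor$,
$\land$, $\langle a\rangle$, $[a]$, with $a\in\mathcal{A}$. Its arguments and its
result have kind $\obj$. It denotes a monotone operation $\hat c$ on $2^Q$, namely
$Q$, $\emptyset$, $\cup$, $\cap$,
\[
P\mapsto\{q\mid \exists q'.\ q\xrightarrow{a}q' \text{ and } q'\in P\},\qquad
P\mapsto\{q\mid \forall q'.\ q\xrightarrow{a}q' \Rightarrow q'\in P\},
\]
respectively. All formulas are assumed to be well-kinded. A formula is
\emph{applicative} if it contains none of $\lambda$, $\mu$, $\nu$.

Let $D_\obj=2^Q$, and let $D_{\eta\to\eta'}$ consist of the monotone maps from
$D_\eta$ to $D_{\eta'}$, ordered pointwise. These are finite lattices. A formula
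$\varphi$ of kind $\eta$ has the usual value $\sem{\varphi}\rho\in D_\eta$ under a
valuation $\rho$, with $\mu$ and $\nu$ read as least and greatest fixpoints.

The input formula is presented as a \emph{hierarchical equation system} (HES)
\[
\HES=(F_1:\eta_1=_{\alpha_1}\varphi_1;\ \dots;\ F_n:\eta_n=_{\alpha_n}\varphi_n),
\qquad \alpha_j\in\{\mu,\nu\},\quad \eta_1=\obj .
\]
Here $\varphi_j=\lambda X_1.\cdots\lambda X_\ell.\psi_j$ has kind $\eta_j$ and free
variables among $F_1,\dots,F_n$, and $\psi_j$ is applicative of kind $\obj$. The
parameters $X_1,\dots,X_\ell$ depend on $j$, and no parameter name is used twice.
The formula $\toHFL(\HES)$ is obtained by deleting the last equation, substituting
$\alpha_nF_n.\varphi_n$ for $F_n$ in the others, and repeating this until one
equation $F_1=_{\alpha_1}\varphi$ is left; the result is $\alpha_1F_1.\varphi$.
We write $\LTS\models\HES$ for $q_0\in\sem{\toHFL(\HES)}$. The HES $\HES$ is fixed
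from now on.

We use the standard notion of solution for equations
$x_j=_{\alpha_j}f_j(x_1,\dots,x_n)$, $1\le j\le n$, where each $x_j$ ranges over a
finite lattice and each $f_j$ is monotone (see, e.g.,~\cite{BKMP19}). Given values
$\mathbf{a}=(a_1,\dots,a_{j-1})$ for the first $j-1$ variables, the $n$-tuple
$\sol_f(\mathbf{a})$ extending $\mathbf{a}$ is defined by downward induction on $j$.
If $j=n+1$, it is $\mathbf{a}$. Otherwise, consider the \emph{iterates}
\begin{equation}\label{eq:iter}
y^0=\begin{cases}\bot&\text{if }\alpha_j=\mu,\\ \top&\text{if }\alpha_j=\nu,\end{cases}
\qquad\quad y^{r+1}=f_j(\sol_f(\mathbf{a},y^r)).
\end{equation}
They stabilize at the least (for $\mu$) or greatest (for $\nu$) fixpoint of
$y\mapsto f_j(\sol_f(\mathbf{a},y))$, and we put
$\sol_f(\mathbf{a})=\sol_f(\mathbf{a},y^r)$ for large $r$. The same induction shows
that $\sol_f$ is monotone, which justifies the definition. The \emph{solution} of
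the system is $\sol_f()$.

\begin{lemma}\label{lem:sem}
Let $f_j(d_1,\dots,d_n)=\sem{\varphi_j}[F_1\mapsto d_1,\dots,F_n\mapsto d_n]$ for
$d_k\in D_{\eta_k}$. Then $\sem{\toHFL(\HES)}$ is the first component of $\sol_f()$.
\end{lemma}

\subsection{Types and Typability Games}

The \emph{types} of kind $\obj$ are the states $q\in Q$. The types of kind
$\eta\to\eta'$ are the expressions $\sigma\to\tau$, where $\sigma$ is a set of types
of kind $\eta$, read as an intersection, and $\tau$ is a type of kind $\eta'$.
Each kind has finitely many types. \emph{Subtyping} is the preorder on the types of
each kind that is equality at kind $\obj$, and for which
$(\sigma\to\tau)\le(\sigma'\to\tau')$ holds iff $\tau\le\tau'$ and every member of
$\sigma$ has a subtype in $\sigma'$. In particular,
$(\sigma\to\tau)\le(\sigma'\to\tau)$ if $\sigma\subseteq\sigma'$.

An \emph{environment} $\Theta$ is a set of \emph{bindings} $X:\tau$. We write
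$\Theta(X)=\{\tau\mid X:\tau\in\Theta\}$ and
$\{X:\sigma\}=\{X:\tau\mid\tau\in\sigma\}$. Variables and formulas only receive
types of their own kind. The typing rules are shown in Figure~\ref{fig:rules};
\textsc{T-Con} is the five rules of~\cite{HKT19} for the connectives, written as one.
A judgment remains derivable if we enlarge the environment (\emph{weakening}), or
drop the bindings of variables that are not free in the formula.

\begin{figure}[t]
\[
\begin{array}{c}
\dfrac{X:\tau\in\Theta}{\Theta\vdash X:\tau}\ (\textsc{T-Var})
\qquad
\dfrac{\Theta\vdash\varphi:\tau\qquad\tau\le\tau'}{\Theta\vdash\varphi:\tau'}\ (\textsc{T-Sub})
\\[14pt]
\dfrac{q\in\hat c(P_1,\dots,P_k)\qquad
       \Theta\vdash\varphi_i:p\ \text{ for all } i \text{ and all } p\in P_i}
      {\Theta\vdash c(\varphi_1,\dots,\varphi_k):q}\ (\textsc{T-Con})
\\[14pt]
\dfrac{\Theta\cup\{X:\sigma\}\vdash\varphi:\tau\qquad\Theta(X)=\emptyset}
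      {\Theta\vdash\lambda X.\varphi:\sigma\to\tau}\ (\textsc{T-Abs})
\\[14pt]
\dfrac{\Theta\vdash\varphi:\sigma\to\tau\qquad
       \Theta\vdash\varphi':\tau'\ \text{ for all }\tau'\in\sigma}
      {\Theta\vdash\varphi\,\varphi':\tau}\ (\textsc{T-App})
\end{array}
\]
\caption{Typing rules for fixpoint-free formulas}
\label{fig:rules}
\end{figure}

Let $\up\sigma$ be the upward closure of $\sigma$ under $\le$, and put
\[
\Ty_\Theta(\varphi)=\{\tau\mid\Theta\vdash\varphi:\tau\},\qquad
\sigma\cdot\sigma'=\{\tau\mid(\sigma'\to\tau)\in\sigma\}.
\]
The operation $\cdot$ associates to the left. The set $\Ty_\Theta(\varphi)$ is upward
closed, and so is $\sigma\cdot\sigma'$ whenever $\sigma$ is. In this notation the
usual inversion lemma reads as follows.

\begin{lemma}\label{lem:inv}
\begin{enumerate}
\item[(a)] $\Ty_\Theta(X)=\up\Theta(X)$.
\item[(b)] $\Ty_\Theta(c(\chi_1,\dots,\chi_k))
           =\hat c(\Ty_\Theta(\chi_1),\dots,\Ty_\Theta(\chi_k))$.
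\item[(c)] $\Ty_\Theta(\chi\,\chi')=\Ty_\Theta(\chi)\cdot\Ty_\Theta(\chi')$.
\item[(d)] $\Ty_\Theta(\lambda X.\chi)\cdot\sigma=\Ty_{\Theta\cup\{X:\sigma\}}(\chi)$
           if $\Theta(X)=\emptyset$.
\end{enumerate}
\end{lemma}

\begin{definition}[Subgame]
Let $\Gamma$ be an environment for $F_1,\dots,F_n$. In the game
$\SG(\LTS,\HES,\Gamma)$, player~$0$ owns the bindings in $\Gamma$ and the initial
position $F_1:q_0$, and player~$1$ owns the subsets of $\Gamma$. From $F_j:\tau$,
player~$0$ moves to some $S\subseteq\Gamma$ with $S\vdash\varphi_j:\tau$. From $S$,
player~$1$ moves to a member of $S$. A player who cannot move loses. Player~$0$ wins
an infinite play iff $\alpha_j=\nu$ for the least $j$ such that bindings of $F_j$ are
visited infinitely often.\footnote{This is the parity condition of~\cite{HKT19}.
There the priority of $F_j:\tau$ is non-increasing in $j$ and is even iff
$\alpha_j=\nu$, and the positions of player~$1$ have priority~$0$.}
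The game is \emph{winning} if player~$0$ has a winning strategy from $F_1:q_0$.
We write $\Win(\Gamma)$ for the set of bindings in $\Gamma$ from which she has a
winning strategy. When $\Gamma$ contains all bindings of $F_1,\dots,F_n$, the game is
the \emph{typability game} $\TG(\LTS,\HES)$.
\end{definition}

Let $B_j$ be the set of bindings of $F_j$ in $\Gamma$. We identify a tuple
$(S_1,\dots,S_n)$ of sets $S_j\subseteq B_j$ with its union $S\subseteq\Gamma$.
The next lemma is the classical description of the winning region of a parity game as
a nested fixpoint~\cite{EJ91,Wal02,BKMP19}. It uses nothing about typing except
weakening.

\begin{lemma}\label{lem:game}
Let $g_j(S)=\{F_j:\tau\in B_j\mid S\vdash\varphi_j:\tau\}$. Then
$\Win(\Gamma)=\sol_g()$, where the $j$-th equation is solved in the lattice $2^{B_j}$
with the operator $\alpha_j$.
\end{lemma}

\section{The Algorithm}
\label{sec:algo}

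We now recall the algorithm of~\cite{HKT19}. A \emph{term} is an applicative formula
whose variables are among $F_1,\dots,F_n$. Terms of kind $\obj$ are rewritten by
\[
C[F_j\,u_1\cdots u_\ell]\longrightarrow_\HES C[[u_1/X_1,\dots,u_\ell/X_\ell]\psi_j],
\]
where contexts are given by $C::=[\,]\mid c(t_1,\dots,C,\dots,t_k)$. Thus the hole
lies under connectives only. For the $i$-th parameter $X_i$ of $F_j$, let
\[
\Flow(X_i)=\{u_i\mid F_1\longrightarrow_\HES^* C[F_j\,u_1\cdots u_\ell]\}.
\]

\begin{definition}[Expansion]\label{def:exp}
For an environment $\Gamma$ for $F_1,\dots,F_n$, the environment $\Exp(\Gamma)$
consists of $\Gamma$ and of all bindings $F_j:\sigma_1\to\cdots\to\sigma_\ell\to q$
such that
\begin{itemize}
\item $\Gamma\cup\{X_1:\sigma_1\}\cup\cdots\cup\{X_\ell:\sigma_\ell\}\vdash\psi_j:q$, and
\item for each $i$ with $\sigma_i\ne\emptyset$, the variable $X_i$ occurs in $\psi_j$
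      and $\sigma_i\subseteq\Ty_\Gamma(u)$ for some $u\in\Flow(X_i)$.
\end{itemize}
\end{definition}

The algorithm is parametrized by sets $\Flow'(X)\supseteq\Flow(X)$, and uses the
function $\Exp'$ defined in the same way from $\Flow'$. As in~\cite{HKT19}, $\Flow'$
is taken to be given in a form from which $\Exp'$ can be computed, for example by
0-CFA~\cite{Shi91}; it is otherwise arbitrary. The initial environment is
\[
\Gamma_0=\{F_j:\emptyset\to\cdots\to\emptyset\to q\mid\alpha_j=\nu,\ q\in Q\}.
\]

\begin{algorithm}
\caption{The algorithm of Hosoi, Kobayashi, and Tsukada}
\label{alg}
\begin{algorithmic}
\State $\Gamma:=\Gamma_0$
\While{$\Gamma\ne\Exp'(\Gamma)$}
  \State $\Gamma:=\Exp'(\Gamma)$
\EndWhile
\State \Return ``yes'' if $\SG(\LTS,\HES,\Gamma)$ is winning, and ``no'' otherwise
\end{algorithmic}
\end{algorithm}

Our goal is the following statement, which is~\cite[Theorem~2]{HKT19}.

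\begin{theorem}[Correctness]\label{thm:main}
For every finite LTS $\LTS$, every HES $\HES$ with $\eta_1=\obj$, and every
overapproximation $\Flow'$ as above, Algorithm~\ref{alg} terminates, and its answer is
``yes'' exactly when $\LTS\models\HES$.
\end{theorem}

\section{Correctness of the Algorithm}
\label{sec:correct}

Call $\Gamma$ \emph{saturated} if $\Gamma_0\subseteq\Gamma$ and $\Exp(\Gamma)=\Gamma$.
We derive Theorem~\ref{thm:main} from the following equality.

\begin{theorem}[Exactness]\label{thm:exact}
If $\Gamma$ is saturated, then
$\sem{\toHFL(\HES)}=\{q\mid F_1:q\in\Win(\Gamma)\}$.
\end{theorem}

\begin{proof}[of Theorem~\ref{thm:main}]
Each pass through the loop enlarges $\Gamma$, and there are finitely many bindings,
so the algorithm terminates. The final $\Gamma$ contains $\Gamma_0$ and satisfies
$\Gamma\subseteq\Exp(\Gamma)\subseteq\Exp'(\Gamma)=\Gamma$, so it is saturated.
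If player~$0$ can move at all from $F_1:q_0$, then $\Gamma\vdash\varphi_1:q_0$, and
hence $F_1:q_0\in\Exp(\Gamma)=\Gamma$. The game is therefore winning iff
$F_1:q_0\in\Win(\Gamma)$. By Theorem~\ref{thm:exact}, this holds iff
$\LTS\models\HES$. \qed
\end{proof}

The set of all bindings is saturated, so we also recover the type-based
characterization.

\begin{corollary}[\cite{KLB17}]
$\LTS\models\HES$ holds iff $\TG(\LTS,\HES)$ is winning.
\end{corollary}

For the rest of this section, fix a saturated $\Gamma$, and let $f_j$ and $g_j$ be as
in Lemmas~\ref{lem:sem} and~\ref{lem:game}.

\subsection{Comparing the Two Fixpoint Computations}

The two sides of Theorem~\ref{thm:exact} are read off from $\sol_f()$ and $\sol_g()$.
These are computed by the same scheme~\eqref{eq:iter}, so it is enough to find a
relation that holds at the start of each iteration and is preserved by each step.

\begin{lemma}\label{lem:key}
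There are relations ${\sim_j}\subseteq D_{\eta_j}\times2^{B_j}$, $1\le j\le n$, with
the following properties.
\begin{enumerate}
\item[(i)] $\bot\sim_j\emptyset$, and $\top\sim_jB_j$ if $\alpha_j=\nu$.
\item[(ii)] If $d_k\sim_kS_k$ for all $k$, then
      $f_j(d_1,\dots,d_n)\sim_jg_j(S_1,\dots,S_n)$.
\item[(iii)] If $d\sim_1S_1$, then $d=\{q\mid F_1:q\in S_1\}$.
\end{enumerate}
\end{lemma}

\begin{proof}[of Theorem~\ref{thm:exact}]
Say that two tuples are related if their $k$-th components are related by $\sim_k$
for every $k$. We show by downward induction on $j$ that if $\mathbf{a}$ and
$\mathbf{b}$ are related tuples of length $j-1$, then $\sol_f(\mathbf{a})$ and
$\sol_g(\mathbf{b})$ are related. This is trivial for $j=n+1$.

For $j\le n$, let $y^r$ and $Y^r$ be the iterates~\eqref{eq:iter} for $(f,\mathbf{a})$
and for $(g,\mathbf{b})$. By~(i), $y^0\sim_jY^0$. If $y^r\sim_jY^r$, then
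$\sol_f(\mathbf{a},y^r)$ and $\sol_g(\mathbf{b},Y^r)$ are related by the induction
hypothesis, and (ii) gives $y^{r+1}\sim_jY^{r+1}$. So these two tuples are related for
every $r$, and for large $r$ they are $\sol_f(\mathbf{a})$ and $\sol_g(\mathbf{b})$.

In particular, $\sol_f()$ and $\sol_g()$ are related. Now apply~(iii) and
Lemmas~\ref{lem:sem} and~\ref{lem:game}. \qed
\end{proof}

\subsection{The Logical Relation}

It remains to construct the relations $\sim_j$. We cannot ask that the types in $S_j$
describe the function $d_j$ on all arguments, as the following example shows.

\begin{example}
Let $Q=\{q_0,q_1\}$, with the single transition $q_0\xrightarrow{a}q_1$, and let
$\HES$ be
$F_1=_\mu F_2\,(\langle a\rangle\mathtt{true});\ F_2=_\mu\lambda X.X$.
The least saturated environment is $\{F_1:q_0,\ F_2:\{q_0\}\to q_0\}$. Although $F_2$
denotes the identity, no binding says that it maps $\{q_1\}$ to $\{q_1\}$. This does
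no harm, because $F_2$ is only called on $\langle a\rangle\mathtt{true}$. \qed
\end{example}

We therefore carry a term along with each value and each set of types, and require
agreement only when the term really occurs. A term $t$ of kind $\obj$ is \emph{live}
if $F_1\longrightarrow_\HES^*C[t]$ for some context $C$. The term $F_1$ is live, and
the definitions give at once:
\begin{enumerate}
\item[(L1)] If $c(t_1,\dots,t_k)$ is live, then so is each $t_i$.
\item[(L2)] If $F_j\,u_1\cdots u_\ell$ is live, then so is
      $[u_1/X_1,\dots,u_\ell/X_\ell]\psi_j$, and $u_i\in\Flow(X_i)$ for each $i$.
\end{enumerate}

\begin{definition}[Coherent Triples]
A \emph{triple} $(t,d,\sigma)$ of kind $\eta$ consists of a term $t$ of kind $\eta$,
a value $d\in D_\eta$, and an upward closed set $\sigma\subseteq\Ty_\Gamma(t)$.
Coherence is defined by induction on the kind. A triple $(t,d,\sigma)$ of kind
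$\kappa_1\to\cdots\to\kappa_\ell\to\obj$, $\ell\ge0$, is \emph{coherent} if for all
coherent triples $(u_i,e_i,\sigma_i)$ of kinds $\kappa_i$,
\[
t\,u_1\cdots u_\ell\text{ is live}\quad\Longrightarrow\quad
d\,e_1\cdots e_\ell=\sigma\cdot\sigma_1\cdot\ldots\cdot\sigma_\ell .
\]
\end{definition}

Both sides of the equation are subsets of $Q$. Note that $d$ need not be the meaning
of $t$: the components $d$ and $\sigma$ change during the iteration, while $t$ and
$\Gamma$ stay fixed. The condition $\sigma\subseteq\Ty_\Gamma(t)$ is there to match the
flow test in Definition~\ref{def:exp}.

If $(t,d,\sigma)$ and $(u,e,\sigma')$ are coherent triples of kinds $\eta\to\eta'$ and
$\eta$, then their \emph{application} $(t\,u,\ d\,e,\ \sigma\cdot\sigma')$ is a triple
by \textsc{T-App}, and it is coherent by definition. This extends to all applicative
formulas.

\begin{lemma}\label{lem:fund}
Let $\chi$ be an applicative formula, $\theta$ a substitution of terms for variables,
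$\rho$ a valuation, and $\Theta$ an environment. If
$(\theta Z,\rho(Z),\up\Theta(Z))$ is a coherent triple for each variable $Z$ of $\chi$,
then $(\theta\chi,\sem{\chi}\rho,\Ty_\Theta(\chi))$ is a coherent triple.
\end{lemma}

\begin{proof}
By induction on $\chi$. For a variable, use Lemma~\ref{lem:inv}(a). For $\chi_1\,\chi_2$,
Lemma~\ref{lem:inv}(c) shows that we get the application of the triples for $\chi_1$
and $\chi_2$.

Let $\chi=c(\chi_1,\dots,\chi_k)$ and $P_i=\Ty_\Theta(\chi_i)$. By the induction
hypothesis, $P_i\subseteq\Ty_\Gamma(\theta\chi_i)$. Lemma~\ref{lem:inv}(b) and
\textsc{T-Con} give
$\Ty_\Theta(\chi)=\hat c(P_1,\dots,P_k)\subseteq\Ty_\Gamma(\theta\chi)$, so we have a
triple. If $\theta\chi$ is live, then each $\theta\chi_i$ is live by~(L1), so
$\sem{\chi_i}\rho=P_i$ by the induction hypothesis. Hence
$\sem{\chi}\rho=\hat c(P_1,\dots,P_k)=\Ty_\Theta(\chi)$. \qed
\end{proof}

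We can now prove the key lemma. This is the only step of the proof of
Theorem~\ref{thm:exact} that uses saturation.

\begin{proof}[of Lemma~\ref{lem:key}]
For $S_j\subseteq B_j$, write $\overline{S_j}=\up\{\tau\mid F_j:\tau\in S_j\}$. Since
$S_j\subseteq\Gamma$, we have $\overline{S_j}\subseteq\Ty_\Gamma(F_j)$. Define
\[
d\sim_jS_j\quad\Longleftrightarrow\quad
\text{the triple }(F_j,d,\overline{S_j})\text{ is coherent}.
\]
Property~(iii) holds because $F_1$ is live and subtyping is equality at kind $\obj$.

For (i) and (ii), fix coherent triples $(u_i,e_i,\sigma_i)$, $1\le i\le\ell$, such
that $F_j\,u_1\cdots u_\ell$ is live. Write $\tau_q$ for
$\sigma_1\to\cdots\to\sigma_\ell\to q$. To establish $d\sim_jS_j$, we have to show
\[
d\,e_1\cdots e_\ell=\{q\mid\tau_q\in\overline{S_j}\}.
\]

\smallskip\noindent
(i) For $\bot$ and $\emptyset$, both sides are empty. Let $\alpha_j=\nu$. As
$\Gamma_0\subseteq\Gamma$, the set $B_j$ contains
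$F_j:\emptyset\to\cdots\to\emptyset\to q$ for every $q$, and this type is a subtype of
$\tau_q$. So for $\top$ and $B_j$, both sides are $Q$.

\smallskip\noindent
(ii) Let $S=S_1\cup\cdots\cup S_n$ and $\Theta=S\cup\bigcup_i\{X_i:\sigma_i\}$. Let
$\theta$ send $X_i$ to $u_i$ and fix each $F_k$, and let $\rho$ send $X_i$ to $e_i$ and
$F_k$ to $d_k$. The triples required by Lemma~\ref{lem:fund} are $(u_i,e_i,\sigma_i)$
and $(F_k,d_k,\overline{S_k})$, and all of them are coherent. Since $\theta\psi_j$ is
live by~(L2), that lemma gives
\[
f_j(d_1,\dots,d_n)\,e_1\cdots e_\ell=\sem{\psi_j}\rho=\Ty_\Theta(\psi_j).
\]
It thus remains to prove that $\Theta\vdash\psi_j:q$ iff $\tau_q\in\overline{g_j(S)}$.

If $\tau_q\in\overline{g_j(S)}$, then $S\vdash\varphi_j:\tau_q$ by the definition of
$g_j$ and \textsc{T-Sub}. Hence $\Theta\vdash\psi_j:q$ by Lemma~\ref{lem:inv}(d).

Conversely, suppose $\Theta\vdash\psi_j:q$. Put $\sigma_i'=\sigma_i$ if $X_i$ occurs in
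$\psi_j$, and $\sigma_i'=\emptyset$ otherwise. Let
$\tau=\sigma_1'\to\cdots\to\sigma_\ell'\to q$, so that $\tau\le\tau_q$. Dropping unused
bindings, we get
\[
S\cup\textstyle\bigcup_i\{X_i:\sigma_i'\}\vdash\psi_j:q .
\]
By \textsc{T-Abs}, $S\vdash\varphi_j:\tau$. By weakening, the displayed judgment also
holds with $\Gamma$ in place of $S$. Moreover, $u_i\in\Flow(X_i)$ by~(L2), and
$\sigma_i'\subseteq\Ty_\Gamma(u_i)$ because $(u_i,e_i,\sigma_i)$ is a triple. These are
the conditions of Definition~\ref{def:exp}, so $F_j:\tau\in\Exp(\Gamma)=\Gamma$.
Therefore $F_j:\tau\in g_j(S)$, and $\tau_q\in\overline{g_j(S)}$. \qed
\end{proof}

\section{Related Work}
\label{sec:related}

The algorithm and Theorem~\ref{thm:main} are due to Hosoi, Kobayashi, and
Tsukada~\cite{HKT19}, and theirs is the only earlier proof that we know. The algorithm
descends from the saturation methods for higher-order recursion schemes of Broadbent
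and Kobayashi~\cite{BK13} and Suzuki et al.~\cite{SFKT17}. The way we use saturation at
the end of the proof of Lemma~\ref{lem:key} corresponds to the base case of the
subject expansion lemma~\cite[Lemma~1]{HKT19}. The main difference lies in how the
approximants are treated. In~\cite{HKT19} they are turned into syntax, so a strategy
for the original system has to be recovered from the types of an unfolded one. Here
they remain lattice elements, and the iteration on the side of types already computes
the winning region.

The type system and the typability game come from Kobayashi, Lozes, and
Bruse~\cite{KLB17}. The extended version of~\cite{KTW18} proves a type-based
characterization semantically, through a game on the semantic domains. These results
allow all types, and so do not address whether the types found by saturation suffice.
Bruse et al.~\cite{BKLS20} restrict higher-order fixpoint iteration to the arguments
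that are needed. Their algorithm is a different one, which discovers these arguments
while it evaluates the formula.

The tools we use are well known. Logical relations go back to Tait~\cite{Tai67} and
Plotkin~\cite{Plo73}, and the view of sets of intersection types as a model to
Barendregt, Coppo, and Dezani-Ciancaglini~\cite{BCD83}. In higher-order model checking,
Salvati and Walukiewicz~\cite{SW15} use logical relations between finite models, and
Hague, Meyer, and Muskalla~\cite{HMM17} transfer fixpoints exactly from one model to
another. Baldan, K\"onig, and Padoan~\cite{BKP20} prove transfer theorems for systems
of mixed least and greatest fixpoint equations; the induction in the proof of
Theorem~\ref{thm:exact} is a finite, relational form of that principle. Our
contribution is the relation of coherence, whose term component makes such a transfer
possible when the types are restricted by flow information.

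\section{Conclusion}
\label{sec:concl}

We have reproved the correctness of the type-based HFL model checking algorithm
of~\cite{HKT19} by relating the semantic fixpoint iteration to the iteration that
solves the subgame. Each half of the definition of saturation is used once: the
initial bindings relate the starting points of the greatest fixpoints, and closure
under expansion keeps the two iterations related.

\section*{Appendix}
\appendix

\section{Proofs for Section~\ref{sec:prelim}}

The three lemmas of Section~\ref{sec:prelim} are standard. We prove them here in the
form in which we used them.

\begin{proof}[of Lemma~\ref{lem:sem}]
We use induction on $n$, allowing arbitrary formulas as right-hand sides. The case
$n=1$ is the semantics of $\alpha_1F_1.\varphi_1$. For $n>1$, let $f'$ be the system
left after the last equation is eliminated. By the substitution property of
$\sem{-}$, we have $f'_j(\mathbf{a})=f_j(\sol_f(\mathbf{a}))$ for $\mathbf{a}$ of length
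$n-1$. We claim that $\sol_f(\mathbf{a})=\sol_f(\sol_{f'}(\mathbf{a}))$ for every
$\mathbf{a}$ of length at most $n-1$. For length $n-1$ this is trivial. If it holds for
all $(\mathbf{a},y)$ of length $j$, then
$f_j(\sol_f(\mathbf{a},y))=f'_j(\sol_{f'}(\mathbf{a},y))$. So $f$ and $f'$ have the same
iterates at $\mathbf{a}$, and the claim holds for $\mathbf{a}$. In particular,
$\sol_f()$ and $\sol_{f'}()$ have the same first component. \qed
\end{proof}

\begin{proof}[of Lemma~\ref{lem:inv}]
The inclusions $\supseteq$ follow directly from the rules. For $\subseteq$, note that
$\le$ is a preorder. We may thus assume that a derivation ends with the rule for the
outermost construct, followed by exactly one use of \textsc{T-Sub}. This gives (a),
and also (b), since $\hat c$ is monotone and $\le$ is equality on $Q$.

For (c), let $\Theta\vdash\chi\,\chi':\tau$. Then $\chi$ has a type $\sigma_0\to\tau_0$
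with $\sigma_0\subseteq\Ty_\Theta(\chi')$ and $\tau_0\le\tau$. By \textsc{T-Sub}, it
has type $\Ty_\Theta(\chi')\to\tau$.

For (d), let $\Theta\vdash\lambda X.\chi:\sigma\to\tau$. Then
$\Theta\cup\{X:\sigma_0\}\vdash\chi:\tau_0$, where $\tau_0\le\tau$ and each member of
$\sigma_0$ has a subtype in $\sigma$. Replace each use of a binding of $X$ by a use of
such a subtype followed by \textsc{T-Sub}. A last use of \textsc{T-Sub} gives
$\Theta\cup\{X:\sigma\}\vdash\chi:\tau$. \qed
\end{proof}

\begin{proof}[of Lemma~\ref{lem:game}]
Say that a set \emph{awards} a binding to player~$0$ if it contains the binding, and to
player~$1$ otherwise. For $\mathbf{b}=(S_1,\dots,S_{j-1})$, let $G(\mathbf{b})$ be the
variant of the game in which a play stops as soon as it is in some $B_k$ with $k<j$.
It is then won by the player to whom $S_k$ awards the current binding. We show by
downward induction on $j$ that, from each binding in $\Gamma$, the player to whom
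$\sol_g(\mathbf{b})$ awards it has a winning strategy in $G(\mathbf{b})$. The case
$j=n+1$ is trivial, and the case $j=1$ is the lemma.

Let $j\le n$ and $h(Y)=g_j(\sol_g(\mathbf{b},Y))$. For each $Y\subseteq B_j$ and each
player $x$, the following hold in $G(\mathbf{b})$.
\begin{enumerate}
\item[(A)] From a binding that $\sol_g(\mathbf{b},Y)$ awards to $x$, player $x$ can
      force the play either to be won by $x$, or to reach a binding in $B_j$ that $Y$
      awards to $x$. This is the induction hypothesis for $G(\mathbf{b},Y)$.
\item[(B)] From a binding in $B_j$ that $h(Y)$ awards to $x$, player $x$ can in one
      round either win, or reach a binding that $\sol_g(\mathbf{b},Y)$ awards to $x$.
      Indeed, if $x=0$, she moves to $\sol_g(\mathbf{b},Y)$. If $x=1$, then by weakening
      every legal move of player~$0$ contains a binding outside
      $\sol_g(\mathbf{b},Y)$, and he picks it.
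\end{enumerate}
Let $Y^r$ be the iterates of $h$, and choose $N$ with $Y^N=Y^{N+1}$, so that
$\sol_g(\mathbf{b})=\sol_g(\mathbf{b},Y^N)$. Let $x=0$ if $\alpha_j=\nu$, and $x=1$
otherwise. Then $Y^0$ awards all of $B_j$ to $x$. Strategies can be played one after
another, because the winner of a play does not depend on a finite initial part of it.

From a binding that $\sol_g(\mathbf{b},Y^N)$ awards to $x$, player $x$ alternates (A)
and (B) with $Y=Y^N=h(Y^N)$. Either $x$ wins during one of these phases, or the play
never stops and visits $B_j$ infinitely often. In the latter case $j$ is the least
index visited infinitely often, so $x$ wins again.

The opponent wins from every binding that $\sol_g(\mathbf{b},Y^r)$ awards to the
opponent, by induction on $r$. Using (A), the opponent either wins or reaches a binding
in $B_j$ that $Y^r$ does not award to $x$. In the latter case $r>0$, so
$Y^r=h(Y^{r-1})$. Then (B) either wins or leads to a binding covered by the claim for
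$r-1$. Taking $r=N$ completes the proof. \qed
\end{proof}

\end{document}
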